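\documentclass[final,3p,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\GLP}{G^{\rm LP}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Nor}{\mathrm{N}}

\begin{document}
\begin{frontmatter}
\title{Non-invertible maps and face lattice symmetries of the linear programming relaxation for orthogonal arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Arquette and Bulutoglu found the permutations of level combinations that preserve the linear programming (LP) relaxation for $2$ level orthogonal arrays of strengths $1$ and $2$. We replace permutations by arbitrary maps, for every strength $t$, and allow the input and the output to have different numbers of factors and levels. Suppose that a map, applied run by run, sends every orthogonal array of strength $t$ to another one, that its output is not determined by the run size, and that it depends on at least $t+2$ factors. We prove that it is the classical replacement of factors, or that $t$ is even and it has one of two explicit twisted forms. Neither of the last two hypotheses can be removed. The bijective case settles the conjecture of Arquette and Bulutoglu. We also prove that, with equal numbers of levels, every automorphism of the face lattice of the relaxation comes from a permutation symmetry.
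\end{abstract}
\end{frontmatter}

\section{Introduction}
A factorial design with $N$ runs and $k$ factors is a list of $N$ elements of $X=X_1\times\cdots\times X_k$, where the finite set $X_i$ consists of the levels of factor $i$ and $|X_i|\geq2$. Relabeling levels and exchanging factors with equally many levels generate the group $W$ of \textit{isomorphism operations}. If $X=[s]^k$, where $[s]=\{0,\dots,s-1\}$, then $W=S_s\wr S_k$. A design is an \textit{orthogonal array} of \textit{strength} $t$ if any $t$ factors show all their level combinations equally often. For $X=[s]^k$ it is then called an $\OA(N,k,s,t)$. The frequency vectors of these arrays are the solutions of an integer linear program (ILP)
\begin{equation}\label{eqn:ILP}
\min\ 0:\quad \mathbf{M}f=\mathbf{b},\quad f\geq0,\quad f\in\mathbb{Z}^X,
\end{equation}
whose equations prescribe the $t$ factor margins, see~\cite{BM}.

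The \textit{LP relaxation permutation symmetry group} $\GLP$ consists of the permutations of $X$ that preserve the set of real solutions of (\ref{eqn:ILP}). It is used for isomorphism pruning in branch-and-bound, see~\cite{B26,GBR,Margot}. Arquette and Bulutoglu~\cite{AB} proved for $s=2$ that $\GLP=W$ if $t=1$, and that $\GLP\cong S_2^k\rtimes S_{k+1}$ if $t=2$ and $k\geq4$. They conjectured that the second answer holds for $s=2$ and even $t$, and the first in all other cases. Geyer, Bulutoglu, and Ryan~\cite{GBR} described a subgroup of $\GLP$ in general and computed $\GLP$ in many instances. For $s\geq5$ the conjecture can be deduced from Jones and Soomro~\cite{JS} or from Muzychuk~\cite{Muz}. Sei, Aoki, and Takemura~\cite{SAT} found the analogous group for hierarchical models with generic numbers of levels.

All of these results concern bijections. However, many ways of making one orthogonal array out of another are not invertible. One may delete factors, collapse levels, or replace the levels of a factor by the runs of a smaller array, see~\cite{Add} and \cite[Chapter~9]{HSS}. Each of these constructions applies a fixed map $\phi:X\to Y$ to every run. Our first goal is to find out which maps work for all arrays of strength $t$. The elements of $\GLP$ are the special case in which $Y=X$ and $\phi$ is bijective.

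A polytope can also have combinatorial symmetries that no linear map realizes. Baumeister and Ladisch~\cite{BL} showed that the Birkhoff polytope, which is the case $k=2$, $t=1$, has none. Our second goal is to prove this for all $k$, $s$, and $t$.

Group theory does not apply to a non-invertible map. We instead restrict $\phi$ to $2$ level subdesigns with $t+1$ factors. On each of them, $\phi$ either cancels the highest interaction or is injective. The proof compares neighboring subdesigns of the second kind.

\section{Preliminaries and the main results}
Let $Y=Y_1\times\cdots\times Y_m$ be a second set of level combinations, and let $1\leq t\leq\min(k,m)$. Unless stated otherwise, a $2$ level factor has levels $\pm1$. Let $P_t(X)$ be the feasible set of the LP relaxation of (\ref{eqn:ILP}), scaled so that the entries of $f$ sum to one. For a map $\phi=(\phi_1,\dots,\phi_m):X\to Y$ put
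\[
(\phi_*f)(y)=\sum_{x:\ \phi(x)=y}f(x).
\]

\begin{defn}
The map $\phi$ \emph{preserves strength $t$} if $\phi_*P_t(X)\subseteq P_t(Y)$. It is \emph{trivial} if $\phi_*$ is constant on $P_t(X)$. It is a \emph{replacement} if each $\phi_j$ is a function of one factor. It is a \emph{twisted replacement} if there are a factor $i_0$ and a nonconstant $z_0:X_{i_0}\to\{\pm1\}$ such that each $\phi_j$ either is a function of $x_{i_0}$, or has two levels and the form
\[
\phi_j(x)=z_0(x_{i_0})\,z_j(x_{i_j}),
\]
where $i_j\neq i_0$ and $z_j:X_{i_j}\to\{\pm1\}$ is nonconstant.
\end{defn}

Since $P_t(X)$ is a rational polytope, $\phi$ preserves strength $t$ exactly when it turns every orthogonal array of strength $t$ into another one. It is trivial exactly when the output depends only on the run size of the input. We now state the main results.

\begin{thm}\label{thm:main}
Suppose that $\phi:X\to Y$ preserves strength $t$, is not trivial, and depends on at least $t+2$ factors. Then one of the following holds.
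\begin{enumerate}
\item[(a)] $\phi$ is a replacement.
\item[(b)] $t$ is even and $\phi$ is a twisted replacement.
\item[(c)] $t$ is even, $Y=\{\pm1\}^{t+1}$, and $\phi=g\circ(z_0z_1,\dots,z_0z_{t+1})$. Here $z_0,\dots,z_{t+1}$ are nonconstant $\pm1$ valued functions of one factor each, these factors are distinct, and $g$ is a permutation of $Y$ that preserves the product of the coordinates up to a constant sign.
\end{enumerate}
Conversely, a map of one of these forms preserves strength $t$ if and only if it sends the full factorial design to an orthogonal array of strength $t$.
\end{thm}

\begin{cor}\label{cor:group}
Let $k\geq t+2$. Then $\GLP=W$, unless $t$ is even and at most one factor has more than two levels. For even $t$, we have $\GLP\cong S_2^k\rtimes S_{k+1}$ if $X=\{\pm1\}^k$, and $[\GLP:W]=2^{s-1}$ if $X=[s]\times\{\pm1\}^{k-1}$ with $s\geq3$. If $X=[s]^{t+1}$, then $\GLP=W$ for $s\geq3$ and $\GLP\cong S_{2^t}\wr S_2$ for $s=2$.
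\end{cor}

\begin{thm}\label{thm:equal}
Let $2\leq t\leq k$ and $t<m$, and suppose that no $\OA(s^t,m,s,t)$ exists. A map $\phi:[s]^k\to[s]^m$ preserves strength $t$ if and only if $m\leq k$ and $\phi$ is an element of $\GLP$ followed by the deletion of $k-m$ factors. This conclusion is false whenever an $\OA(s^t,m,s,t)$ exists.
\end{thm}

By Bush's bound~\cite[Chapter~2]{HSS}, the nonexistence hypothesis holds for $m\geq s+t$. For $s=t=2$ this reads $m\geq4$, which is the range of the strength $2$ theorem in~\cite{AB}.

\begin{thm}\label{thm:face}
Let $1\leq t<k$, and let $k\geq t+2$ if $s=2$. Every automorphism of the face lattice of $P_t([s]^k)$ is induced by a unique element of $\GLP$. In particular, $\GLP$ is the full group of affine symmetries of this polytope.
\end{thm}

In the omitted case $s=2$, $k=t+1$, the polytope is a line segment.

The proofs share the following notions. Let $U_r(X)$ be the span of the real functions on $X$ that depend on at most $r$ factors, so that $U_t(X)={\rm Row}(\mathbf M)$. The \textit{degree} of $h\neq0$ is the least $r$ with $h\in U_r(X)$. An \textit{$r$-trade} is a vector in $U_r(X)^\perp$.

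An \textit{$r$-box} is a set $C=C_1\times\cdots\times C_k\subseteq X$ with $|C_i|=2$ for $i$ in an $r$-set $I$ and $|C_i|=1$ otherwise. The elements of $I$ are its \textit{directions}, and the corresponding $C_i$ are its \textit{sides}. Labeling each side by $\pm1$ identifies $C$ with $\{\pm1\}^I$. A \textit{facet} of $C$ is obtained by fixing one of these coordinates. Let $\chi_C$ be the product of the coordinates on $C$, and zero off $C$. Up to sign, it does not depend on the labels.

\begin{lem}\label{lem:box}
The vectors $\chi_C$, where $C$ is an $(r+1)$-box, span the space of $r$-trades.
\end{lem}

\begin{proof}
Each such $\chi_C$ is an $r$-trade. Fix $o\in X$. The indicator functions of the sets
\begin{equation}\label{eqn:basis}
\{x:\ x_i=a_i\text{ for all }i\in J\},\qquad J\subseteq\{1,\dots,k\},\quad a_i\neq o_i,
\end{equation}
form a basis of $\mathbb{R}^X$. By inclusion and exclusion, the corresponding coefficient of $h$ is $\pm\langle h,\chi_B\rangle$, where $B$ is the box through $o$ with sides $\{o_i,a_i\}$, $i\in J$. If $|J|>r$, then $\chi_B$ is a signed sum of vectors $\chi_C$. Hence a function orthogonal to every $\chi_C$ lies in $U_r(X)$.
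\end{proof}

The basis (\ref{eqn:basis}) also shows that degrees add when nonzero functions of disjoint sets of factors are multiplied. Restriction to a box does not increase the degree, and on a box the degree is that of the multilinear polynomial. Finally, a $\pm1$ valued function of degree at most $1$ depends on at most one factor, because a sum of two or more nonconstant functions of distinct factors takes at least three values.

The next lemma extends Lemma~4 of~\cite{AB}. Let $\one$ be the all ones vector.

\begin{lem}\label{lem:crit}
The map $\phi$ preserves strength $t$ if and only if $\phi_*\one$ is an orthogonal array of strength $t$ and $h\circ\phi\in U_t(X)$ for all $h\in U_t(Y)$. It is trivial if and only if $\phi_*\chi_C=0$ for every $(t+1)$-box $C$, that is, if and only if $h\circ\phi\in U_t(X)$ for all $h\in\mathbb{R}^Y$.
\end{lem}

\begin{proof}
The polytope $P_t(X)$ is the nonnegative part of $\one/|X|+U_t(X)^\perp$. It spans this affine space because $\one$ is positive. Also, $\phi_*$ preserves nonnegativity, and $\langle h,\phi_*f\rangle=\langle h\circ\phi,f\rangle$. Both statements follow, using Lemma~\ref{lem:box}.
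\end{proof}

The following bound is well known, see~\cite{FP,Kahle}.

\begin{lem}\label{lem:trade}
A nonzero $r$-trade has at least $2^{r+1}$ nonzero entries.
\end{lem}

\begin{proof}
The entries sum to zero, so at least two are nonzero. If $r\geq1$, split the trade by the level of a factor that is nonconstant on its support. This gives at least two nonzero $(r-1)$-trades with disjoint supports, and induction applies.
\end{proof}

\section{The proof of the odd strength case}
In Lemmas~\ref{lem:frame}--\ref{lem:nonmono}, the map $\phi$ satisfies the hypotheses of Theorem~\ref{thm:main}. The lemmas of this section hold for both parities of $t$.

Let $\cY$ be the set of all functions $e\circ\phi_j$ with $1\leq j\leq m$ and $e:Y_j\to\{\pm1\}$. It contains the constants $\pm1$ and is closed under negation. By Lemma~\ref{lem:crit},
\begin{equation}\label{eqn:deg}
\text{every product of at most $t$ members of $\cY$ has degree at most $t$.}
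\end{equation}
For $\y=(y_0,\dots,y_t)\in\cY^{t+1}$ and $J\subseteq\{0,\dots,t\}$, write $y_J=\prod_{j\in J}y_j$. Let $\pi(v)=v_0\cdots v_t$ for $v\in\{\pm1\}^{t+1}$. If $T$ is a $t$-trade, then $\langle y_J,T\rangle=0$ for every proper subset $J$. Therefore,
\begin{equation}\label{eqn:push}
\y_*T\text{ is a scalar multiple of }\pi.
\end{equation}
Call a $(t+1)$-box $C$ \textit{good} for $\y$ if $\langle y_0\cdots y_t,\chi_C\rangle\neq0$. Call $\y$ a \textit{frame} if it has a good box.

\begin{lem}\label{lem:frame}
A frame exists. If $C$ is good for $\y$, then $\y$ maps $C$ bijectively onto $\{\pm1\}^{t+1}$, and $y_0\cdots y_t=\pm\chi_C$ on $C$. Moreover, each $z\in\cY$ agrees on $C$ with one of $\pm1,\pm y_0,\dots,\pm y_t$.
\end{lem}

\begin{proof}
As $\phi$ is not trivial, $\phi_*\chi_C\neq0$ for some $(t+1)$-box $C$. This vector has at most $2^{t+1}$ nonzero entries, so it is not a $(t+1)$-trade by Lemma~\ref{lem:trade}. The space $U_{t+1}(Y)$ is spanned by products of $t+1$ functions, each $\pm1$ valued and depending on at most one factor. One such product is not orthogonal to $\phi_*\chi_C$, and this gives a frame.

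If $C$ is good, then $\y_*\chi_C$ is a nonzero multiple of $\pi$. Thus $\y$ is onto when restricted to $C$, hence bijective, and the multiple is $\pm\pi$. Now use $y_0,\dots,y_t$ as coordinates on $C$. If $|J|\geq2$, then its complement $J^c$ has at most $t-1$ elements, and (\ref{eqn:deg}) gives
\[
\sum_{x\in C}z(x)y_J(x)=\pm\langle z\,y_{J^c},\chi_C\rangle=0.
\]
So $z$ has degree at most $1$ in these coordinates, which proves the last claim.
\end{proof}

\begin{lem}\label{lem:parallel}
Let $C$ be good for $\y$, with set of directions $I$. Obtain $C'$ from $C$ by changing the level of one factor outside $I$, and identify both boxes with $\{\pm1\}^I$ by the same labels. Then either $\y|_{C'}(u)=\y|_C(u)$ for all $u$, or $t$ is even and $\y|_{C'}(u)=\y|_C(-u)$ for all $u$.
\end{lem}

\begin{proof}
Identify $Q=C\cup C'$ with $\{\pm1\}^{t+2}$ and write $\chi=\chi_Q$. After negating $y_0$ if necessary, $\pi(\y(x))=\chi(x)$ on $C$. For $v\in\{\pm1\}^{t+1}$, consider the fiber $F_v=\{x\in Q:\y(x)=v\}$ and the vector
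\[
w=\pi(v)\sum_{x\in F_v}\chi(x)\,(1,x)\in\mathbb{Z}^{t+3}.
\]
The function $\chi$ and its products with single coordinates of $Q$ are $t$-trades. By (\ref{eqn:push}), $w$ does not depend on $v$.

Every fiber contains exactly one point of $C$, and the average fiber size is $2$. All sizes have the same parity as the first entry $w_0$ of $w$. If they were odd, at least half of the fibers, and so at least two, would be singletons. This is impossible, since $F_v=\{x\}$ forces $w=(1,x)$.

Thus every fiber is a pair $\{x,x'\}$ with $x\in C$ and $x'\in C'$, and
\[
w=(1,x)+\epsilon(1,x'),\qquad\epsilon=\chi(x)\chi(x')=w_0-1.
\]
In particular, $\epsilon$ is the same for all fibers. Averaging over the fibers shows that $w_i=0$ for $i\in I$. Hence $x'_i=-\epsilon x_i$ for $i\in I$. If $\epsilon=-1$, the first alternative holds. If $\epsilon=1$, then $x'=-x$ and $1=\chi(x)\chi(-x)=(-1)^{t+2}$, so the second holds.
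\end{proof}

When the second alternative holds, we call $Q=C\cup C'$ a \textit{folded box} for $\y$.

\begin{lem}\label{lem:chain}
Let $C$ be good for $\y$, with set of directions $I$, and let $x\in X$ agree with $C$ outside $I$. For any ordering of $I$, there is a chain of good boxes from $C$ to a box containing $x$, whose steps treat the sides in this order and change at most one level each.
\end{lem}

\begin{proof}
Suppose that the current box $B$ has side $\{a,b\}$ in direction $i$, and that $x_i\notin\{a,b\}$. Replace this side by $\{a,x_i\}$ and by $\{x_i,b\}$ to get $B'$ and $B''$. With suitable signs, $\chi_B=\chi_{B'}+\chi_{B''}$. So one of $B'$ and $B''$ is good.
\end{proof}

\begin{lem}\label{lem:nofold}
If no frame has a folded box, then $\phi$ is a replacement.
\end{lem}

\begin{proof}
Fix a frame $\y$ and a good box $C$, with set of directions $I$. In this proof, only good boxes with these directions are considered.

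First, $\y$ depends only on the factors in $I$. Indeed, by Lemma~\ref{lem:chain}, any combination of levels of these factors occurs in a good box agreeing with $C$ outside $I$. By Lemma~\ref{lem:parallel}, the other factors can then be changed one at a time without changing $\y$.

Let $z\in\cY$. If $z$ is nonconstant on some good box, then it equals some $\pm y_j$ there. Substituting $z$ for $y_j$ gives another frame with this good box, so $z$ depends only on the factors in $I$. Say that such a $z$ is of the first kind. Otherwise $z$ is constant on every good box. All parallel copies of $C$ are good, so Lemma~\ref{lem:chain} shows that $z$ depends only on factors outside $I$. Say that $z$ is of the second kind.

Since $\phi$ depends on at least $t+2$ factors, some member of the second kind is nonconstant. Multiplying by it and using (\ref{eqn:deg}), we get $\deg y_J\leq t-1$ for $|J|\leq t-1$. On a good box $B$, the functions $y_J$ form an orthogonal basis. By counting dimensions, those with $|J|\leq t-1$ span $U_{t-1}(B)$. Those with $|J|=t$ are orthogonal to this space and to $\chi_B$, so they are homogeneous of degree $t$. Multiplying by $\chi_B=\pm y_0\cdots y_t$ shows that each $y_j$ has degree $1$ on $B$. Thus $y_j$ is, up to sign, the coordinate of $B$ in a direction $\sigma(j)$, where $\sigma:\{0,\dots,t\}\to I$ is a bijection. Two good boxes with a common facet have the same $\sigma$.

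Take $\sigma$ for the box $C$, and fix $j$ and $c\in C$. Given $x$ agreeing with $C$ outside $I$, choose a chain as in Lemma~\ref{lem:chain} that treats $i=\sigma(j)$ first. After the first step, the side in direction $i$ contains $x_i$ and no longer changes, and $y_j$ is the same function of factor $i$ on consecutive boxes. Hence $y_j(x)$ is the value of $y_j$ at the point obtained from $c$ by replacing $c_i$ with $x_i$. So $y_j$ depends only on factor $\sigma(j)$.

This argument applies to every frame with a good box in the directions $I$. Hence every member of the first kind depends on one factor. If $z$ is of the second kind, then
\[
\deg z+t-1=\deg(z\,y_1\cdots y_{t-1})\leq t,
\]
so $z$ depends on at most one factor as well.

Each $\phi_j$ is onto, since $\phi_*\one$ is an orthogonal array. We have shown that each of its fibers is defined by a condition on a single factor. Nonempty conditions on different factors can be met simultaneously, so all fibers of $\phi_j$ involve the same factor.
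\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main} for odd $t$}]
There are no folded boxes by Lemma~\ref{lem:parallel}, so (a) holds by Lemma~\ref{lem:nofold}. The converse follows from Lemma~\ref{lem:crit}.
\end{proof}

\section{The proof of the even strength case}
In the next three lemmas, $t$ is even and $\y$ has a folded box $Q$, with set of directions $I$. Thus $|I|=t+2\geq4$. Let $\gamma:\{\pm1\}^I\to\{\pm1\}^{t+1}$ be the restriction of $\y$ to $Q$. The fibers of $\gamma$ are the pairs $\{u,-u\}$, and $\gamma_0\cdots\gamma_t=\pm\chi_Q$. In particular, every facet of $Q$ is good. A \textit{copy} of $Q$ is a labeled box with directions $I$ on which $\y$ equals $\gamma$.

\begin{lem}\label{lem:global}
The following two moves turn a copy of $Q$ into a copy of $Q$.
\begin{enumerate}
\item[(M1)] Change the level of a factor outside $I$.
\item[(M2)] Given $i\in I$ and a level $c\in X_i$ outside the side in direction $i$, let $c$ replace a suitable level of this side and inherit its label.
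\end{enumerate}
The copies reachable from $Q$ by these moves cover $X$. Moreover, there are nonconstant functions $z_i:X_i\to\{\pm1\}$, $i\in I$, with $\y(x)=\gamma\big((z_i(x_i))_{i\in I}\big)$ for all $x\in X$.
\end{lem}

\begin{proof}
For (M1), let $\gamma'$ be the restriction of $\y$ to the new box, and let $u^i$ be $u$ with coordinate $i$ negated. Apply Lemma~\ref{lem:parallel} to the facet through $u$ on which coordinate $i$ is fixed. Since $\gamma(-u^i)=\gamma(u^i)$, it gives $\gamma'(u)\in\{\gamma(u),\gamma(u^i)\}$ for every $i\in I$. As $|I|\geq4$, the values $\gamma(u^i)$ are distinct. Hence $\gamma'(u)=\gamma(u)$.

For (M2), write coordinate $i$ first. Apply Lemma~\ref{lem:parallel} to the facet $u_i=1$, changing the level of factor $i$ to $c$. On the new $(t+1)$-box, $\y$ is either $v\mapsto\gamma(1,v)$ or $v\mapsto\gamma(1,-v)=\gamma(-1,v)$. This specifies the label of $c$ and proves (M2).

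Because $\gamma(1,v)\neq\gamma(-1,v)$, this label can be read off from any single $v$. Two copies related by a move (M2) in a direction other than $i$ share a labeled facet, so they give $c$ the same label. Let $z_i(c)$ be the label that $c$ has or would receive in $Q$. Given $x\in X$, apply (M2) at most once in each direction, and then (M1) as needed. We reach a copy that contains $x$ with the labels $z_i(x_i)$.
\end{proof}

Call $\gamma$ \textit{monomial} if, for some $i_0\in I$, its components are the functions $u_{i_0}u_i$, $i\in I\setminus\{i_0\}$, up to order and signs.

\begin{lem}\label{lem:mono}
If $\gamma$ is monomial, then $\phi$ is a twisted replacement.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:global}, the set $z_{i_0}\cY$ contains $z_i$ for every $i\in I$. Let $h\in z_{i_0}\cY$, and write $z_J=\prod_{i\in J}z_i$. In a product of an even number of members of $z_{i_0}\cY$, the common factor cancels. So (\ref{eqn:deg}) gives
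\begin{equation}\label{eqn:odd}
\deg(hz_J)\leq t\qquad\text{for all }J\subseteq I\text{ with $|J|$ odd and }|J|\leq t-1.
\end{equation}

Suppose that $\deg h\geq2$. By Lemma~\ref{lem:box}, $\langle h,\chi_B\rangle\neq0$ for some $2$-box $B$. Choose a $t$-set $K\subseteq I$ containing neither direction of $B$. Enlarge $B$ in each direction $i\in K$ by a level at which $z_i$ has the opposite sign. The resulting box has as coordinates the two coordinates $a,b$ of $B$ and the $z_i$, $i\in K$. On it, $h$ contains a monomial $ab\,z_D$ with $D\subseteq K$. Choose $J\subseteq K$ of odd size that differs from $K\setminus D$ in at most one element. Then $|J|\leq t-1$, and $hz_J$ contains the monomial $ab\,z_{D\triangle J}$ of degree at least $t+1$. This contradicts (\ref{eqn:odd}). So $h$ depends on at most one factor.

Consequently, each fiber of $\phi_j$ either is defined by a condition on $x_{i_0}$, or has the form $\{x:z_{i_0}(x_{i_0})=h(x_i)\}$ with $i\neq i_0$ and $h$ nonconstant. Nonempty sets of these two types intersect, so all fibers of $\phi_j$ have the same type. For the first type, $\phi_j$ is a function of $x_{i_0}$. For the second, a change of $x_{i_0}$ that negates $z_{i_0}$ reverses membership in every fiber. Since each point lies in exactly one fiber, there are two fibers, and $\phi_j=\pm z_{i_0}h$.
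\end{proof}

\begin{lem}\label{lem:nonmono}
If $\gamma$ is not monomial, then $\phi$ has form (c).
\end{lem}

\begin{proof}
Let $\cY_0=\{\pm1,\pm y_0,\dots,\pm y_t\}$. We show that $\cY=\cY_0$.

Fix $z\in\cY$ and a copy of $Q$. On this copy, the members of $\cY_0$ are invariant under $u\mapsto-u$, and $1,y_0,\dots,y_t$ are orthogonal. By Lemma~\ref{lem:frame}, for each $i\in I$ there are $a_i,b_i\in\cY_0$ that agree with $z$ on the facets $u_i=1$ and $u_i=-1$, respectively. Then
\[
2z=(a_i+b_i)+u_i(a_i-b_i).
\]
The two summands are the even and odd parts of $2z$, so neither depends on $i$.

Suppose that $a_i=-b_i$ for one $i$, and hence for all. Then the $t+2$ functions $a_i=zu_i$ are distinct up to sign, so they exhaust $\cY_0$ up to sign. One of them, say $a_{i_0}$, is constant. Then $a_i=\pm u_{i_0}u_i$ for all $i$ and $\gamma$ is monomial, a contradiction.

Suppose next that $a_i\neq\pm b_i$ for some $i$. Then the sum $a_i+b_i$ determines the pair $\{a_i,b_i\}$, so $a_i-b_i$ is independent of $i$ up to sign. Hence every product $u_iu_{i'}$ is constant on the support of $a_i-b_i$, and this support has at most two points. But it has $2^{t+1}$ points by orthogonality.

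Thus $a_i=b_i$, and on each copy $z$ agrees with a unique member of $\cY_0$. A move (M2) does not change this member, because the two copies share a good box.

Consider a move (M1). If the member is $\pm y_j$ on one of the two copies, substitute $\pm z$ for $y_j$. Lemma~\ref{lem:global}, applied to the new frame, shows that the member is the same on the other copy. It remains to exclude $z=1$ on one copy and $z=-1$ on the other. In that case, (\ref{eqn:deg}) applied to $zy_J$ on the union of the copies gives $\deg\gamma_J\leq t-1$ for $|J|\leq t-1$. These $2^{t+1}-t-2$ functions are linearly independent. They are even, so they have degree at most $t-2$. However, the even functions of degree at most $t-2$ on $\{\pm1\}^I$ form a space of the smaller dimension $2^{t+1}-1-\binom{t+2}{2}$. This contradiction and Lemma~\ref{lem:global} prove that $\cY=\cY_0$.

Every fiber of every $\phi_j$ therefore has the form $\{y_l=\pm1\}$. Two such sets are disjoint only if they are complementary, so $\phi_j$ has two levels and equals some $\pm y_l$. Each $l$ occurs because $y_l\in\cY$. No $l$ occurs twice because $\phi_*\one$ has strength $t\geq2$. Thus $\phi=\y$ up to order and signs. Rename $I$ as $\{0,\dots,t+1\}$. The maps $\gamma$ and $u\mapsto(u_0u_1,\dots,u_0u_{t+1})$ have the same fibers, and for each of them the product of the components is $\pm u_0\cdots u_{t+1}$. Now Lemma~\ref{lem:global} gives (c).
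\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main} for even $t$}]
Lemmas~\ref{lem:nofold}, \ref{lem:mono}, and~\ref{lem:nonmono} give (a), (b), or (c). For the converse, Lemma~\ref{lem:crit} requires that every function of $t$ components of $\phi$ have degree at most $t$. This is clear in (a). In (b), if one of the $t$ components is a function of $x_{i_0}$, then together they involve at most $t$ factors. Otherwise it suffices to consider products of components. A product of fewer than $t$ involves at most $t$ factors, and in the product of all $t$ the function $z_0$ cancels. In (c), $\phi$ is a twisted replacement followed by $g$, and $g$ preserves $U_t(Y)=\pi^\perp$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:group}}]
Let $k\geq t+2$ and $\phi\in\GLP$. Then $\phi$ is not trivial and depends on all factors. Form (c) is excluded since $m=k$. A replacement with $k$ components that is bijective uses each factor once, so it lies in $W$.

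Let $\phi$ be a twisted replacement. Each factor $i\neq i_0$ occurs in a $2$ level component $z_0z_j$, which accounts for $k-1$ components. If the last component also had this form, then all factors would have two levels and two components would agree up to sign. So the last component is a function of $x_{i_0}$. By injectivity, the factors $i\neq i_0$ have two levels. Hence $\phi\in W\rho$, where $\rho$ fixes $x_{i_0}$ and multiplies every other coordinate by $z_0(x_{i_0})$. Conversely, for even $t$ every such $\rho$ lies in $\GLP$ by Theorem~\ref{thm:main}.

If $|X_{i_0}|=s\geq3$, the cosets $W\rho$ correspond to the functions $z_0$ up to sign, with the constants giving $W$. So there are $2^{s-1}$ cosets. If all factors have two levels, identify $x$ with the pair $\pm(1,x)$ in $\{\pm1\}^{k+1}$. For $z_0=x_{i_0}$, the map $\rho$ exchanges the new coordinate with coordinate $i_0$. Thus $\GLP\cong S_2^k\rtimes S_{k+1}$.

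Finally, let $X=[s]^k$ with $k=t+1$. As in~\cite{GBR}, $\GLP$ is the group of permutations commuting with the orthogonal projection onto $U_t(X)^\perp$. The entry of this projection at two points of Hamming distance $d$ is $s^{-k}(-1)^d(s-1)^{k-d}$. For $s\geq3$ it determines $d$, and the isometry group of the Hamming distance is $W$. For $s=2$ it records exactly the parity of $d$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:equal}}]
The stated maps preserve strength $t$. Conversely, let $\phi$ preserve strength $t$.

If $\phi$ is trivial, then the indicator function of each fiber has degree at most $t$. It is an integer combination of the functions (\ref{eqn:basis}) with $|J|\leq t$, so the size of the fiber is divisible by $s^{k-t}$. Then $s^{t-k}\phi_*\one$ is an $\OA(s^t,m,s,t)$, contrary to the hypothesis. Hence $\phi$ is not trivial, and $k>t$.

If $\phi$ depends only on $t+1$ factors, apply it to the array of all runs in which the levels of these factors sum to zero modulo $s$. The image consists of $s^{k-t-1}$ copies of an $\OA(s^t,m,s,t)$, which is again impossible.

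So Theorem~\ref{thm:main} applies. An $\OA(s^t,t+1,s,t)$ always exists, so $m\geq t+2$ and (c) is excluded. In (a), each component is a relabeled factor, and the factors are distinct because $t\geq2$. In (b), some component involves a factor other than $i_0$, so $s=2$. Then the components are, up to sign, distinct components of $\rho$. In both cases $\phi$ has the stated form.

If an $\OA(s^t,m,s,t)$ exists, send $x$ to its unique run that begins with $x_1,\dots,x_t$. This map preserves strength $t$. It is not onto, so it does not have the stated form.
\end{proof}

\section{The proof of the face lattice theorem}
In this section $X=[s]^k$, $k\geq2$, and $R\leq W$ is the group of translations of $X$. For $s\leq4$ we regard $X$ as a vector space over the prime field $\mathbb{F}_p$, where $p$ divides $s$. In particular, two levels are now written $0,1$. The normalizer of $R$ in ${\rm Sym}(X)$ is then the affine group, which contains $W$. For $s\geq5$ we take $X=\mathbb{Z}_s^k$. When $s=2$, the only nonzero proper $S_k$-invariant subspaces are $A=\{0,(1,\dots,1)\}$ and the space $E$ of vectors of even weight.

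We use the following consequence of a theorem of Li~\cite[Theorem~1.1]{Li}, which rests on the classification of finite simple groups.

\begin{thm}[Li]\label{thm:Li}
Let $H$ be a primitive permutation group on a finite set $X$, containing a regular abelian subgroup that is neither cyclic nor of order $12$. Then $H$ has a regular normal elementary abelian subgroup, or $H\geq{\rm Alt}(X)$, or $X$ can be identified with $\Delta^l$, where $l\geq2$ and $|\Delta|\geq5$, so that $H\leq{\rm Sym}(\Delta)\wr S_l$ in product action.
\end{thm}

\begin{lem}\label{lem:product}
If $H\geq W$ satisfies the last alternative of Theorem~\ref{thm:Li}, then $s\geq5$ and $H=W$.
\end{lem}

\begin{proof}
Each coordinate of $\Delta^l$ defines a partition of $X$. An element of $H$ that permutes these partitions nontrivially fixes at most one fifth of the points.

Let $s\geq3$. A transposition of two levels fixes at least one third of the points, so $S_s^k$ preserves each partition. Suppose that a part contains $x,x'$ with $x_i\neq x'_i$. Applying a permutation of levels that fixes $x_i$ and moves $x'_i$, we find two points in this part that differ only in factor $i$. By transitivity, any two points differing only in factor $i$ share a part. Hence each partition is given by the levels of a set of factors. These $l$ sets partition $\{1,\dots,k\}$ and are permuted by $S_k$. So they are singletons, $s=|\Delta|$, and $H=W$.

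Let $s=2$. A transposition of two factors fixes half of the points. Its conjugates in $W$ generate the normal subgroup $E\rtimes S_k$, which therefore preserves each partition. A part has between $5$ and $|X|/5$ points, so it has a translate $B$ with $0\in B$ and $|B\cap E|\geq3$. The set $B\cap E$ is a block of $E\rtimes S_k$ on $E$, and hence an $S_k$-invariant subspace. Thus $B\supseteq E$, which is too large.
\end{proof}

We also use an elementary fact about normalizers.
\begin{quote}
$(*)$ If $R$ is a $p$-subgroup of $H$ and $\Nor_H(R)/R$ has no nontrivial normal $p$-subgroup, then every normal $p$-subgroup $K$ of $H$ lies in $R$.
\end{quote}
Indeed, otherwise $R$ is a proper subgroup of the $p$-group $KR$, and $R<\Nor_{KR}(R)\trianglelefteq\Nor_H(R)$.

\begin{lem}\label{lem:binary}
Let $s=2$ and $W\leq H\leq{\rm Sym}(X)$. If $\Nor_H(R)/R\cong S_r$ for some $r\geq5$, then $H=\Nor_H(R)$.
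\end{lem}

\begin{proof}
We use induction on $k$. The hypothesis forces $k\geq4$, and $(*)$ applies.

Suppose that $H$ is primitive. It does not contain ${\rm Alt}(X)$, since otherwise $\Nor_H(R)/R$ would be the simple group ${\rm GL}_k(2)$. By Theorem~\ref{thm:Li} and Lemma~\ref{lem:product}, $H$ has a regular normal $2$-subgroup. By $(*)$, this subgroup is $R$.

If $H$ is imprimitive, a nontrivial block containing $0$ is an $S_k$-invariant subspace, so it is $A$ or $E$.

(Case 1: $A$ is a block.) The kernel of the action on $X/A$ is a normal $2$-subgroup. By $(*)$, it consists of the translations by $A$. So $H/A$ acts faithfully on $X/A\cong\mathbb{F}_2^{k-1}$ and contains $S_2\wr S_{k-1}$. Since $\Nor_{H/A}(R/A)=\Nor_H(R)/A$, induction applies.

(Case 2: $E$ is a block.) Let $H^+$ be the stabilizer of $E$ and $R^+=R\cap H^+$. If $g$ fixes $0$ and normalizes $R^+$, then $g(x+y)=g(x)+g(y)$ for $x\in X$ and $y\in E$. Taking $y=x+x'$ for $x,x'\notin E$ shows that $g$ is linear. Hence
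\begin{equation}\label{eqn:norm}
\Nor_{H^+}(R^+)=\Nor_H(R)\cap H^+.
\end{equation}

Suppose that the kernel $K$ of $H^+$ on $E$ is nontrivial. Its orbits on $X\setminus E$ have a common size greater than one, which divides $2^{k-1}$. So $|K|$ is even, and the $2$-group $R^+$ centralizes a nonidentity element of $K$. Thus the centralizer $Z$ of $R^+$ in $H^+$ is not contained in $R$. Each element of $Z$ acts as a translation on $E$ and on $X\setminus E$, so $Z$ is a $2$-group. By (\ref{eqn:norm}), $ZR/R$ is a nontrivial normal $2$-subgroup of $\Nor_H(R)/R$, a contradiction.

Therefore $H^+$ acts faithfully on $E\cong\mathbb{F}_2^{k-1}$. It contains $S_2\wr S_{k-1}$, and $\Nor_{H^+}(R^+)/R^+\cong S_r$. By induction and (\ref{eqn:norm}), $H=RH^+$ normalizes $R$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:face}}]
For $x'\neq x$, the hypotheses provide a $(t+1)$-box $C$ containing $x$ but not $x'$. With $\chi_C(x)=1$, the array $\one-\chi_C$ vanishes at $x$ and not at $x'$. Averaging over $x'$ and scaling gives a point of $P_t(X)$ that vanishes only at $x$. So the inequalities $f(x)\geq0$ define distinct facets.

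Call a subset of $X$ a \textit{support} if it is the support of a point of $P_t(X)$. The sets of facets containing a given face are the complements of the supports. Hence the automorphism group of the face lattice is the group $\Gamma$ of permutations of $X$ that preserve the family of supports. Clearly $\GLP\leq\Gamma$.

We first show that $\Nor_\Gamma(R)=\GLP$ when $s\leq4$. The group $\GLP$ is affine by the proof of Corollary~\ref{cor:group}. Let $g\in\Gamma$ be linear, and let $\ell$ be a nonzero $\mathbb{F}_p$-linear form involving at most $t$ factors. If $\ell\circ g$ involved more than $t$ factors, its kernel would be an orthogonal array of strength $t$. Its image $\ker\ell$ misses a level combination of $t$ factors, so it is not a support, a contradiction. Thus $g$ permutes the characters of $X$ that involve at most $t$ factors. It therefore preserves $U_t(X)$ and lies in $\GLP$.

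(Case 1: $s\geq3$.) The group $W$ is primitive, and so is $\Gamma$. The runs with sum zero form a support, while the set $\{x:x_1=0\}$ of the same size does not. So $\Gamma\not\geq{\rm Alt}(X)$. By Theorem~\ref{thm:Li} and Lemma~\ref{lem:product}, either $\Gamma=W$ or $\Gamma$ has a regular normal elementary abelian subgroup $V$. In the latter case, a nonidentity element fixes at most half of the points, and a transposition of levels shows that $s\leq4$. Then $\Nor_\Gamma(R)/R=W/R$ is an irreducible linear group in characteristic $p$, so it has no nontrivial normal $p$-subgroup. By $(*)$, $V=R$ and $\Gamma=\GLP$.

(Case 2: $s=2$, $t\geq2$.) By Corollary~\ref{cor:group} and its proof, $\GLP/R$ is $S_{k+1}$ with $k\geq4$, or $S_k$ with $k\geq5$. Lemma~\ref{lem:binary} gives $\Gamma=\GLP$.

(Case 3: $s=2$, $t=1$.) Use the levels $\pm1$, and let $g\in\Gamma$. The supports of size two are the pairs $\{x,-x\}$, so $g(-x)=-g(x)$. Let $C$ be a $2$-box with diagonals $\{a,b\}$ and $\{c,d\}$. Since $a+b=c+d$ and $k\geq3$, the set $\{a,b,-c,-d\}$ is a support of size four with no opposite pair. The same is true of its image under $g$.

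Take a point of $P_1(X)$ having this image as its support. Each factor splits the four runs into two sets of weight $1/2$. If one split isolated a run, then every split would isolate that run, and the other three runs would coincide. So all splits are into pairs. All three such splits occur, for otherwise two runs would be opposite. Hence the four weights are equal, and $g(a)+g(b)=g(c)+g(d)$. Thus $g_*\chi_C$ is a $1$-trade, and $g\in\GLP$ by Lemmas~\ref{lem:box} and~\ref{lem:crit}.
\end{proof}

\section{The significance of the results and future research}
Corollary~\ref{cor:group} contains both theorems of~\cite{AB} and proves the conjecture made there, apart from the boundary case $s=2$, $k=t+1$, where it gives the correct group. Theorem~\ref{thm:equal} shows that bijectivity was not needed as an assumption. For $t\geq2$ and $k\geq s+t$, every map of $[s]^k$ to itself that preserves strength $t$ is a permutation. Theorem~\ref{thm:face} shows that no larger group is obtained by allowing affine or combinatorial symmetries of the relaxation. It is the only one of our results that uses the classification of finite simple groups. For $s\geq5$, its group theoretic step is essentially the maximality theorem of~\cite{JS}.

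Theorem~\ref{thm:main} limits the constructions that work run by run on all arrays. Its hypothesis need only be checked at one run size for which the scaled arrays affinely span $P_t(X)$. The arrays $\one$ and $\one+\chi_C$ show that $N=|X|$ is such a size, and Bulutoglu~\cite{Bdim} and Lee~\cite{Lee} give many smaller ones. By Lemma~\ref{lem:trade}, a map that raises the strength of every array from $t$ to $t+1$ must be trivial.

We have not classified the two families that Theorem~\ref{thm:main} leaves out, and its conclusion fails for both. For $t\geq2$ and $s\geq3$, the map
\[
x\mapsto(x_1,\dots,x_{t-1},x_{a(x_1,\dots,x_{t-1})})
\]
is trivial and preserves strength $t$ for any function $a$ with values in $\{t,\dots,k\}$. It can depend on $t-1+s^{t-1}$ factors. Among the maps that depend on exactly $t+1$ factors are all the elements of $S_{2^t}\wr S_2$ acting on $\{\pm1\}^{t+1}$. These include the exceptional symmetries for $k=3$ noted in~\cite{AB}.

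Two problems remain for future research. The first is to classify the maps that send all arrays of strength $t$ to arrays of strength $t-1$. The second is to extend Theorem~\ref{thm:face} to unequal numbers of levels.

\end{document}
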